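\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Embarrassingly parallel statistics reduce to sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistic is embarrassingly parallel if its value on a data set can be assembled from its values on the parts of any partition. Sums have this property, as do maxima, unions and many other nonlinear summaries. We prove that every such statistic that fits in $B$ bits becomes an exact function of $B$ integer sums once at most $4B^3$ fixed observations are appended to the data. This holds for all data sets, of all sizes, on any domain. It follows that separable approximation is an optimal way to estimate an objective function in parallel, including the leading constant in the memory required. For independent observations whose laws are comparable to a known one, nothing need be appended: with high probability the statistic itself is recovered from polynomially many sums in $B$. We also reduce randomized statistics to sums, with a trade-off that is tight up to logarithmic factors. Some appended observations are necessary in the worst case, since without them a statistic of $O(\log n)$ bits can require sums of $\Omega(n)$ bits.
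\end{abstract}

\noindent{\it Keywords:} Distributed estimation, linear sketches, mergeable summaries, separable approximation, Steinitz lemma

\medskip
\noindent{\it AMS subject classifications:} 62B05, 62G05, 68W15, 68Q17, 41A46

\section{Introduction}\label{sec:intro}

When data are spread over many machines, it is desirable that the result of an analysis should not depend on how they were divided. Chakravorty, Cleveland and Wolfe \cite{CCW} call a statistic \emph{strongly embarrassingly parallel} (SEP) if it can be computed from its own values on the blocks of any partition. They single out the \emph{sums of transformations} (SOT), of the form $\sum_i\tau(x_i)$, and build their estimators from these alone. To handle an objective $\sum_i\Gamma(x_i,\theta)$, they replace $\Gamma$ by a finite sum of products $f_j(x)g_j(\theta)$ and store the sums $\sum_if_j(x_i)$.

The SOT statistics form a proper subclass of the SEP statistics \cite[Proposition 2.8]{CCW}. This leaves a basic question about the method: \emph{is anything lost by using only sums?} A merge rule can be an arbitrary commutative and associative operation, and a well-chosen one might retain far more information in the same memory. The Darmois--Koopman--Pitman theorem \cite{BNP} favors sums among regular sufficient statistics, but says nothing about statistics that discard information.

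The closest results concern data streams with both insertions and deletions, where sums are called linear sketches. Ganguly \cite{Gan} and Li, Nguyen and Woodruff \cite{LNW} showed that algorithms for sufficiently long streams of this kind can be replaced by linear sketches. Their hypotheses were relaxed in \cite{AHLW,HLY,KP,JLY}. These arguments depend on updates being invertible, so that two inputs with the same state can be subtracted. An SEP statistic need not permit any subtraction. Without deletions, Feldman et al.\ \cite{FMSSS} showed that symmetric streaming computations can be made mergeable, but their merge rule is not additive. Kallaugher and Price \cite{KP} separated streaming from linear sketching exponentially, using algorithms that depend on the order of the data. Their lower bounds come from simultaneous communication, which constrains SEP statistics and sums alike.

Here we answer the question for statistics of finite precision. Our main result, Theorem \ref{thm:main}, states that for every $B$-bit SEP statistic $\T$ there are a fixed sample $Z$ of at most $4B^3$ points and a transformation $\tau$ with at most $B$ integer coordinates such that
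\[
\T(X+Z)=g\Big(\sum_{x\in X}\tau(x)\Big)\qquad\text{for every data set }X.
\]
Thus any inference that is stable under the addition of a few observations can be based on sums.

The proof has two steps. First, a counting argument finds a small set of points against which every observation can be exchanged without changing $\T$. Second, the Steinitz lemma \cite{GS} orders these exchanges so that a small stock of those points is never exhausted, however large the data set. The first step combines dissociated sets from additive combinatorics \cite{TV} with a leave-one-out argument like that of Clarkson \cite{Cla}. The second follows the use of the Steinitz lemma in integer programming by Eisenbrand and Weismantel \cite{EW}. That lattice moves connect points far from the boundary of an orthant is familiar in algebraic statistics \cite{DES}. The difficulty here is to make the required slack independent of the sizes of both the domain and the sample.

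The article proceeds as follows. Section \ref{sec:sep} states the reduction, together with a version that preserves the number of bits to first order. Section \ref{sec:approx} deduces the optimality of parallel approximants and applies it to sample quantiles. Section \ref{sec:random} treats random samples and randomized statistics, and gives lower bounds. Section \ref{sec:disc} discusses what remains open. Proofs are in the appendices.

\section{Embarrassingly parallel statistics of finite precision}\label{sec:sep}

A \emph{sample} $X$ is a finite multi-set, possibly empty, of points of a nonempty domain $\X$. We identify it with its vector of multiplicities, and identify points and finite sets with their indicator vectors. Thus $X+Y$ is the pooled sample, $KX$ repeats each observation $K$ times, and $X\ge Y$ means that $X$ contains $Y$. For a map $\tau$ from $\X$ into an abelian group, write
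\[
\tau[X]:=\sum_x X(x)\,\tau(x)
\]
for the corresponding SOT statistic. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Definitions and examples}

Given a statistic $\T$, write $X\sim X'$ if $|X|=|X'|$ and $\T(X)=\T(X')$.

\begin{definition}\label{def:sep}
The statistic $\T$ is \emph{SEP} if $X\sim X'$ implies $X+Y\sim X'+Y$ for all samples $X,X',Y$.
\end{definition}

Every statistic satisfying \cite[Definition 2.1]{CCW} has this property, as one sees from a partition into two blocks. The weakly embarrassingly parallel statistics of \cite{CCW} are functions of SEP statistics, so our results apply to them through the statistic that is stored.

\begin{definition}\label{def:bits}
For a positive integer $B$, we say that $\T$ \emph{uses $B$ bits up to size $n$} if the samples of size at most $n$ fall into at most $2^B$ classes under $\sim$.
\end{definition}

This count includes the sample size, which costs at most $\lceil\log_2(n+1)\rceil$ bits. Some restriction of this kind is needed, because one unrestricted real number can encode a whole sample.

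\begin{example}[Nonlinear summaries]
At a fixed precision, the $k$ largest observations form an SEP statistic. So do a saturating counter, the linear span of vectors over a finite field, and the connected components of a graph whose edges are the observations. None of these supports the deletion of an observation.
\end{example}

\begin{example}[Symmetric one-pass algorithms]
Suppose the output $F(X)$ of a deterministic one-pass algorithm does not depend on the order of its input. Let $\T(X)$ be the function $Y\mapsto F(X+Y)$. Then $\T$ is SEP, determines $F$, and is determined by the state of the algorithm; compare \cite{FMSSS}. Our results therefore cover every such algorithm.
\end{example}

\subsection{Reduction to sums of transformations}

\begin{theorem}\label{thm:main}
Let $\T$ be an SEP statistic that uses $B$ bits up to size $B+1$. There exist $d\le B$, a transformation $\tau\colon\X\to\{-B,\dots,B\}^d$, a sample $Z$ with $|Z|\le4B^3$, and a function $g$ such that
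\[
\T(X+Z)=g(\tau[X])\qquad\text{for every sample }X.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

We call $Z$ the \emph{padding}. Memory is constrained only on samples of size at most $B+1$, whereas the conclusion holds at all sizes.

\begin{example}[Maximum and saturating counter]
For the maximum on a finite domain, let $Z$ be the largest point. Then $\T(X+Z)$ is constant: padding removes features that a few observations can control. Next consider a counter that saturates at a large value $M$. Every finite commutative semigroup has an ideal that is a group, but reaching that ideal here takes $M$ observations, which is exponential in the memory. Theorem \ref{thm:main} avoids this cost because the sums may distinguish more samples than $\T$ does. In this example the unsaturated count suffices.
\end{example}

The sums in Theorem \ref{thm:main} occupy $O(B\log(Bn))$ bits on samples of size $n$. More padding removes the logarithmic factor.

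\begin{theorem}\label{thm:bits}
Let $r\ge2$ be an integer, and let $\T$ be an SEP statistic that uses $B$ bits up to size $3B^2r$. There exist a map $\varphi$ from $\X$ into an abelian group and a sample $Z$ with $|Z|\le8B^3r$ such that $\T(X+Z)$ is a function of $\varphi[X]$. For every $n\ge r$, the sum $\varphi[X]$ takes at most $2^{B'}$ values on samples of size at most $n$, where
\[
B'=B\,\frac{\log(5B^2n)}{\log r}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:bits}.\end{proof}

In particular, suppose $\T$ uses $B=n^{o(1)}$ bits up to size $n$, and take $r=\lfloor n/(B^3\log n)\rfloor$. After padding by $o(n)$ points, $\T$ is a function of a sum that uses $(1+o(1))B$ bits.

\section{Optimality of parallel approximants}\label{sec:approx}

Let $\Gamma\colon\X\times\Theta\to[-1,1]$ be arbitrary. We say that $\T$ \emph{has error $\varepsilon$ at size $n$} if some function of $\T(X)$ and $\theta$ lies within $\varepsilon$ of $n^{-1}\sum_i\Gamma(x_i,\theta)$, for all $\theta$ and all samples $X$ of size $n$. The best uniform error of a separable approximant with $J$ nonconstant terms is
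\[
e_J(\Gamma):=\inf_{f_j,\,g_j}\ \sup_{x,\theta}\Big|\Gamma(x,\theta)-g_0(\theta)-\sum_{j=1}^Jf_j(x)g_j(\theta)\Big|.
\]
The construction of \cite{CCW} turns an approximant into a parallel statistic. Part (A) below records its cost in bits. Part (B) is the converse: every accurate parallel statistic yields an approximant.

\begin{theorem}\label{thm:approx}
(A) For $J\ge1$ and $0<\eta\le1/2$, some SOT statistic has error $e_J(\Gamma)+2\eta$ at size $n$ and uses $(J+1)\log_2n+O(J\log(J/\eta))$ bits up to size $n$.

\noindent(B) Suppose an SEP statistic uses $B$ bits up to size $n$ and has error $\varepsilon$ at size $n$. For every integer $r$ with $2\le r\le n/(10B^3)$, there is $J\ge0$ such that
\[
J+1\le\frac{B}{\log_2r}\qquad\text{and}\qquad e_J(\Gamma)\le\varepsilon+\frac{22B^3r}{n}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:approx}.\end{proof}

\begin{corollary}
Let $B_n$ be the least number of bits used up to size $n$ by an SEP statistic with error $\varepsilon$ at size $n$. If $e_J(\Gamma)<\varepsilon<e_{J-1}(\Gamma)$, then $B_n=(J+1+o(1))\log_2n$, and parallel approximants attain this value.
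\end{corollary}
\begin{proof}
Part (A) gives the upper bound, and hence $B_n=O(\log n)$. Apply part (B) with $r=\lfloor n/\log^4n\rfloor$. For large $n$ its error bound is less than $e_{J-1}(\Gamma)$, which forces $B_n\ge(J+1)\log_2r$.
\end{proof}

The constants in Theorem \ref{thm:approx} do not depend on $\X$, $\Theta$ or $\Gamma$. Lower bounds from approximation theory therefore become finite-sample lower bounds for all SEP statistics.

\begin{example}[The quantile objective]
The quantile method of \cite{CCW} rests on $\Gamma(x,\theta)=|x-\theta|$ on $[0,1]^2$. Up to constant factors and a bounded shift in $J$, the quantity $e_J(\Gamma)$ is the Kolmogorov width of $\{f:\|f''\|_1\le1\}$ in the uniform norm. This width has order $J^{-3/2}$; see \cite{Glu} and \cite[Chapter VII]{Pin}. Take $\eta=1/n$ and $r=\lfloor\sqrt n\rfloor$. For large $n$ and $C\log n\le B\le n^{1/10}$, the least error of any $B$-bit SEP statistic then has exact order
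\[
(B/\log n)^{-3/2}.
\]
The truncated Fourier series used in \cite{CCW} has uniform error of order $J^{-1}$. Its worst-case rate can thus be improved by a different choice of sums, after which no other merge rule improves it further.
\end{example}

\begin{example}[Sample ranks]
Let $\Gamma(x,\theta)=\mathbf 1(x\le\theta)$ on $\{1,\dots,N\}^2$, and let $N^{-1/2}\le\varepsilon\le1/20$. Differencing an approximant of error $2\varepsilon$ in $\theta$ gives a matrix within $4\varepsilon$ of the identity in every entry. By a theorem of Alon \cite{Alon}, such a matrix has rank at least $c\varepsilon^{-2}\log N/\log(1/\varepsilon)$. Hence, for $n\ge(\varepsilon^{-1}\log N)^C$, part (B) with $r=\lfloor\sqrt n\rfloor$ shows that any SEP statistic giving all ranks to within $\varepsilon n$ needs
\[
B\ge c\,\frac{\log N\,\log n}{\varepsilon^2\log(1/\varepsilon)}.
\]
Sums attain this up to logarithmic factors \cite{GM}. In contrast, a deterministic algorithm that may depend on the order of the data needs only $O(\varepsilon^{-1}\log(nN))$ bits \cite{GSW}. Ganguly \cite{Gan} proved a quadratic lower bound for frequency estimation with deletions. We see that partition invariance alone imposes the quadratic cost.
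\end{example}

\section{Random samples and randomized statistics}\label{sec:random}

\subsection{Independent observations}

A random sample from a continuous distribution does not contain any prescribed padding. Nevertheless, with high probability it is equivalent under $\sim$ to a sample that does, and this allows us to recover $\T(X)$ itself. We assume that $x\mapsto\T(\{x\})$ has measurable level sets, and write $X|_A$ for the observations that fall in $A$.

\begin{theorem}\label{thm:iid}
Let $P_0$ be a non-atomic probability measure on $\X$, let $\kappa\ge1$, and let $\T$ be an SEP statistic that uses $B$ bits up to size $n>B$. There exist $d\le B$, a map $\tau\colon\X\to\{-B,\dots,B\}^d$, a set $A$ with
\[
P_0(A)\le C\kappa B^4\,\frac{\log n}{n},
\]
and a function $g$ with the following property. Whenever $X$ consists of $n$ independent observations with laws $P_i\ge P_0/\kappa$,
\[
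\Pr\big\{\T(X)=g(\tau[X],X|_A)\big\}\ge1-e^{-B^3}.
\]
Moreover, there is one list of $O(\kappa^2B^4\log n)$ integer sums, of $O(B)$ bits each, from which a fixed decoder recovers $\T(X)$ with probability at least $1-2e^{-B^3}$ whenever $P_0/\kappa\le P_i\le\kappa P_0$ for all $i$.
\end{theorem}
\begin{proof}See Appendix \ref{app:iid}.\end{proof}

The sums and the decoder do not depend on the unknown laws. In any model within this band, every estimator, test or confidence set based on $\T$ therefore agrees with one based on sums, outside an event of negligible probability. No smoothness of the model or stability of the procedure is required, and $\T$ may depend on $n$. For fixed $\kappa$, polylogarithmic memory is replaced by polylogarithmically many sums.

\subsection{Statistics with shared randomness}

A \emph{randomized SEP statistic} is a family $\T_\omega$ that is SEP for each value of a random seed $\omega$, such as a shared hash function. Memory bounds are required to hold for every seed. Theorem \ref{thm:main} gives a padding that depends on $\omega$, and such a padding can invalidate a guarantee that holds for each fixed input. The next result chooses the padding independently of the seed.

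\begin{theorem}\label{thm:rand}
Let $|\X|=N<\infty$, and let $\T_\omega$ be a randomized SEP statistic that uses $B$ bits up to size $B+1$. Fix integers $n\ge2$ and $L\ge0$, fix $\delta\in(0,1)$, and put $K=4B^2$. There are a random set $S$ of at most $L$ points, independent of $\omega$, and a list of at most
\[
B+\frac{2Bn}{\delta(L+1)}
\]
integer sums, of $O(\log(nNB))$ bits each, with the following property. For every $X$ with $|X|\le n$, the value $\T_\omega(K(X+S))$ is recovered from these sums with probability at least $1-\delta$. The transformations and the decoder depend only on $(\omega,S)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:rand}.\end{proof}

Repeating every observation $K$ times leaves the empirical distribution unchanged. This gives the following consequence.

\begin{corollary}
Let $\Phi$ map distributions on a finite domain into a metric space, and suppose it changes by at most $\eta$ under perturbations of total variation at most $\varepsilon\le1$. Suppose a randomized SEP statistic uses $B$ bits up to size $8B^2n$ and, on each nonempty sample of at most that size, estimates $\Phi(X/|X|)$ to within $\alpha$ with probability at least $1-\delta$. Then $O(B/(\varepsilon\delta))$ random sums estimate it to within $\alpha+\eta$, with probability at least $1-2\delta$, on each sample of size $n$.
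\end{corollary}
\begin{proof}
Take $L=\lfloor\varepsilon n\rfloor$. The sample $K(X+S)$ is independent of $\omega$ and has size at most $8B^2n$. Its empirical distribution is within $\varepsilon$ of that of $X$.
\end{proof}

\subsection{Necessity of padding}

\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, and let $1\le t\le R\le n/20$ be integers. On a domain of at most $n^{17}$ points there is a randomized SEP statistic $\T_\omega$, deterministic if $t=R$, with the following properties.

\noindent(A) For each $\omega$, it takes at most $n^{33t}$ values and depends only on the support of the sample.

\noindent(B) Let $Z$ be a random sample, independent of $\omega$, with at most $R/20$ distinct points. Consider a sum in an abelian group and a decoder, both of which may depend on $\omega$, $Z$ and further randomness. Suppose the sum always takes at most $2^s$ values on samples of size at most $n$, and the decoder recovers $\T_\omega(X+Z)$ with probability at least $0.99$ for each such sample $X$. Then
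\[
s>\frac{tn}{4R}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

This statistic uses $B=O(t\log n)$ bits up to any size polynomial in $n$. With $t=R=1$, we obtain a deterministic statistic of $O(\log n)$ bits whose recovery without padding needs sums of more than $n/4$ bits, even if they are randomized. With $t=R$, we see that the padding in Theorem \ref{thm:main} cannot be made smaller than $cB/\log n$. With $R=20L$, we see that the term $Bn/L$ in Theorem \ref{thm:rand} is optimal up to logarithmic factors.

\section{Discussion}\label{sec:disc}

At finite precision, restricting attention to sums costs very little, provided the inference tolerates a few extra observations or the data are suitably random. For the uniform approximation of objective functions, the design of an optimal partition-invariant statistic reduces to a problem about Kolmogorov widths.

These results concern information and memory. We do not show that the transformations or decoders can be computed efficiently. Exact partition invariance is also essential: mergeable summaries in the wider sense of \cite{ACHPWY} may depend on the order of merging, and are not covered. Finally, the optimal padding lies between a nearly linear and a cubic function of $B$, and we have not determined it. Nor do we know the best power of $B$ in Theorem \ref{thm:iid}.

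\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Throughout this appendix, $\T$ is SEP and uses $B$ bits up to size $B+1$. By the pigeonhole principle,
\begin{equation}\label{eq:pigeon}
\text{every set of $B+1$ points has subsets $a\ne b$ with $a\sim b$.}
\end{equation}
Call a point $x$ \emph{reducible} to a set $S$ if
\[
x+a\sim b\qquad\text{for some subsets $a,b$ of $S$ with $|a\cup b|\le B$.}
\]
Every point of $S$ is reducible to $S$, with $a=\emptyset$ and $b=\{x\}$.

\begin{lemma}\label{lem:exchange}
If $x_0,\dots,x_m$ are independent draws from a finitely supported distribution, then $x_0$ fails to be reducible to $\{x_1,\dots,x_m\}$ with probability at most $B/(m+1)$.
\end{lemma}
\begin{proof}
Call an index $i$ isolated if $x_i$ is not reducible to $\{x_j:j\ne i\}$. Isolated indices carry distinct points. If there were $B+1$ of them, \eqref{eq:pigeon} would give subsets $a\ne b$ of these points with $a\sim b$. Since $|a|=|b|$, there is $x\in a\setminus b$. The relation $x+(a\setminus\{x\})\sim b$ makes $x$ reducible to the other $B$ points, a contradiction. So at most $B$ indices are isolated, and the bound follows by exchangeability.
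\end{proof}

We use the Steinitz lemma in the form proved in \cite{GS}: \emph{if finitely many vectors in $\R^d$ have norm at most $q$ and sum to zero, then they can be ordered so that every partial sum has norm at most $dq$.} This holds for any norm, and we take $\|\cdot\|_\infty$.

For a finite set $D\subseteq\X$ and an integer $q$, let $\Lambda_q\subseteq\Z^D$ be the subgroup generated by the differences $v-u$ of samples $u,v\in\{0,\dots,q\}^D$ with $u\sim v$.

\begin{proposition}\label{prop:walk}
Let $S$ be finite, and let $\mathcal R$ be the set of points reducible to $S$. There are a set $D\subseteq S$ of size $d\le B$ and a map $\tau\colon\mathcal R\to\{-B,\dots,B\}^D$ with the following properties.

\noindent(A) The coordinates of each $\tau(x)$ sum to $1$, and $\tau(s)=s$ for $s\in D$.

\noindent(B) For an integer $q\ge B$, put $Z_q:=2S+(d+1)qD$. If $X,X'$ are samples from $\mathcal R$ with $\tau[X']-\tau[X]\in\Lambda_q$, then $X+Z_q\sim X'+Z_q$.
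\end{proposition}
\begin{proof}
\emph{Construction of $\tau$.} Let $\Delta:=\{b-a:a,b\subseteq S,\ a\sim b\}$. This is a symmetric subset of $\{-1,0,1\}^S$ whose elements have coordinate sum zero. By Definition \ref{def:sep},
\begin{equation}\label{eq:move}
W\sim W+\delta\qquad\text{whenever $W\ge S$ and $\delta\in\Delta$.}
\end{equation}
Choose a maximal set $D\subseteq S$ that contains the support of no nonzero element of $\Delta$. By \eqref{eq:pigeon}, $|D|\le B$.

For $s\in S\setminus D$, maximality and symmetry give $\delta_s\in\Delta$ supported in $D\cup\{s\}$ with $\delta_s(s)=-1$. For $s\in D$, set $\delta_s=0$. In both cases $s+\delta_s\in\{-1,0,1\}^D$.

For each $x\in\mathcal R$, fix a relation $x+a_x\sim b_x$ showing that $x$ is reducible, using the trivial relation if $x\in S$. The vector $\sigma_x:=b_x-a_x\in\{-1,0,1\}^S$ has at most $B$ nonzero entries and has coordinate sum $1$. Define
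\[
\tau(x):=\sum_{s\in S}\sigma_x(s)\,(s+\delta_s).
\]
This has the stated range and satisfies (A).

\emph{Exchanging one observation.} We claim that
\begin{equation}\label{eq:convert}
Y+x\sim Y+\tau(x)\qquad\text{whenever $x\in\mathcal R$ and $Y\ge2S+BD$.}
\end{equation}
Since $Y\ge a_x$, we have $Y+x\sim Y+\sigma_x$. Now add the vectors $\sigma_x(s)\delta_s\in\Delta$ one at a time. Each intermediate vector has the form $Y+\sum_s\sigma_x(s)w_s$, where $w_s\in\{s,s+\delta_s\}$. It differs from $Y$ by at most $1$ at each point of $S\setminus D$, by at most $B$ at each point of $D$, and nowhere else. It is therefore a sample containing $S$, and \eqref{eq:move} applies at every step. This proves \eqref{eq:convert}.

\emph{Ordering the exchanges.} Under the hypothesis of (B), make a list of
\begin{itemize}
\item the vector $\tau(x)$ for each observation $x$ of $X$;
\item the vector $-\tau(x')$ for each observation $x'$ of $X'$;
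\item finitely many generators $v-u$ of $\Lambda_q$, possibly repeated, whose sum is $\tau[X']-\tau[X]$.
\end{itemize}
These vectors have norm at most $q$ and sum to zero. Order them by the Steinitz lemma, let $p_i$ be the $i$th partial sum, and put $Y_i:=Z_q+p_i$. Then $Y_i\ge2S+qD$ for every $i$.

Let $X_i$ consist of the observations of $X$ not used in the first $i$ steps, together with the observations of $X'$ that have been used. We check that $X_{i-1}+Y_{i-1}\sim X_i+Y_i$. For a step $\tau(x)$, \eqref{eq:convert} gives $Y_{i-1}+x\sim Y_i$. For a step $-\tau(x')$, it gives $Y_i+x'\sim Y_{i-1}$. For a step $v-u$, we have $Y_{i-1}\ge u$ and hence $Y_{i-1}\sim Y_i$. In each case, adding the remaining observations to both sides proves the assertion. The chain begins at $X+Z_q$ and ends at $X'+Z_q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call the classes of single points under $\sim$ \emph{types}, and let $U_0$ contain one representative of each. The empty sample has its own class, so $|U_0|<2^B$.

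If $U_j$ is nonempty, apply Lemma \ref{lem:exchange} to the uniform distribution on $U_j$ with $m=2B-1$. This gives a set $S_j$ of at most $2B-1$ points to which at least half of $U_j$ is reducible. Let $U_{j+1}$ consist of the points of $U_j$ that are not reducible to $S_j$. After at most $B$ steps nothing remains. Reducibility of a point depends only on its type, so all of $\X$ is reducible to $S:=\bigcup_jS_j$, and $|S|\le B(2B-1)$.

Apply Proposition \ref{prop:walk} with $q=B$ and $Z=Z_B$. Then $\tau[X]=\tau[X']$ implies $\T(X+Z)=\T(X'+Z)$, which defines $g$. Finally,
\[
|Z|\le2B(2B-1)+B^2(B+1)\le4B^3.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:bits}}\label{app:bits}

Keep $S$, $D$ and $\tau$ from the proof of Theorem \ref{thm:main}. Put $q=3Br$, $\Lambda=\Lambda_q$ and $Z=Z_q$, so that $|Z|\le4B^2+6B^3r\le8B^3r$. Let $V\subseteq\R^D$ be the real span of the differences $v-u$ of equivalent samples $u,v\in\{0,\dots,r-1\}^D$, and let $k:=d-\dim V$. Vectors in $V$ have coordinate sum zero, so $k\ge1$.

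\begin{lemma}\label{lem:lattice}
(A) There is a set $I\subseteq D$ of size $k$ with $\R^D=V\oplus\R^I$, such that the projection $\pi$ onto $\R^I$ along $V$ satisfies $\|\pi y\|_\infty\le\|y\|_1$.

\noindent(B) We have $k\le B/\log_2r$.

\noindent(C) Every vector in $V$ is within $Br/2$ of $\Lambda$ in the norm $\|\cdot\|_\infty$.
\end{lemma}
\begin{proof}
Among the images of the coordinate vectors in $\R^D/V$, choose $k$ with the largest absolute determinant. By Cramer's rule, every other image has coefficients of modulus at most $1$ in this basis. This proves (A).

The $r^k$ samples in $\{0,\dots,r-1\}^I$ are pairwise inequivalent, since the difference of two equivalent ones lies in $V\cap\R^I=\{0\}$. They have size at most $Br$, so $r^k\le2^B$. This proves (B).

The space $V$ has a basis of at most $B$ vectors of $\Lambda$, each of norm less than $r$. Rounding coefficients in this basis proves (C).
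\end{proof}

Let $\varphi(x)$ be the image of $\tau(x)$ in $G:=\Z^D/\Lambda$. By Proposition \ref{prop:walk}, $\T(X+Z)$ is a function of $\varphi[X]$.

It remains to count the values of this sum. Let $|X|\le n$ and $y=\tau[X]$, so that $\|\pi y\|_\infty\le\|y\|_1\le B^2n$. Write
\[
\pi y=rz+w,\qquad y-\pi y=\lambda+w',
\]
with $z\in\Z^I$, $w\in[0,r)^I$, $\lambda\in\Lambda$ and $\|w'\|_\infty\le Br/2$. There are at most $(2B^2n/r+3)^k\le(5B^2n/r)^k$ possibilities for $z$.

The vector $w+w'=y-rz-\lambda$ is integral, and adding $Br$ to each coordinate places it in $\{0,\dots,q\}^D$. Samples in this box have size at most $3B^2r$, and equivalent ones have the same image in $G$. Hence $w+w'$ has at most $2^B$ possible images. By Lemma \ref{lem:lattice}(B), the number of values of $\varphi[X]$ is at most
\[
2^B(5B^2n/r)^{B/\log_2r}=(5B^2n)^{B/\log_2r}=2^{B'}.
\]

\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}

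(A) Choose a $J$-term approximant $h_\theta(x)$ with error at most $e_J(\Gamma)+\eta$, and fix $x_0\in\X$. Since $e_J(\Gamma)\le1$, the functions $h_\theta-h_\theta(x_0)$ are bounded by $6$. They span a space of dimension at most $J$. In an Auerbach basis $(f_j)$ of that space under the uniform norm, we have $|f_j|\le1$, and all their coefficients have modulus at most $6$. Rounding each $f_j$ to a multiple of $\eta/(6J)$ adds at most $\eta$ to the error. The sample size and the sums of the rounded functions take at most $(n+1)(CJn/\eta)^J$ values on samples of size at most $n$.

(B) Since $3B^2r\le n$, we may use the notation of Appendix \ref{app:bits}. Put $f:=\pi\circ\tau\colon\X\to\R^I$ and $J:=k-1$. The coordinates of $f$ sum to $1$, so their span is generated by the constant function and $J$ further functions. Fix $\theta$, and write $\gamma=\Gamma(\cdot,\theta)$ and $\varepsilon'=\varepsilon+22B^3r/n$. It suffices to show that the slabs
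\[
\{\beta\in\R^I:|\gamma(x)-\beta\cdot f(x)|\le\varepsilon'\},\qquad x\in\X,
\]
have a common point. The slabs with $x\in I$ have compact intersection, because $f(x)$ is then a coordinate vector. By compactness and Helly's theorem, it is enough to consider at most $k+1\le2B$ points at a time. By linear programming duality, we must therefore show that
\begin{equation}\label{eq:dual}
\tfrac12(\mu\gamma-\nu\gamma)\le\varepsilon'
\end{equation}
for probability measures $\mu,\nu$, supported on at most $2B$ points in total, with $\mu f=\nu f$. Here $\mu\gamma$ denotes an integral. The dual takes this form because a signed measure that annihilates $f$ has total mass zero.

Let $m=n-10B^3r$, and set $X=\lfloor m\mu\rfloor$ and $X'=\lfloor m\nu\rfloor$ coordinatewise. Since $\mu f=\nu f$, the vector $m(\mu\tau-\nu\tau)$ lies in $V$. It is within $2B^2$ of $\tau[X]-\tau[X']$ in each coordinate. Lemma \ref{lem:lattice}(C) gives
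\[
\tau[X]-\tau[X']=\lambda+w,\qquad\lambda\in\Lambda,\quad w\in\Z^D,\quad\|w\|_1\le B(2B^2+Br/2)\le2B^3r.
\]
Regard the positive and negative parts $w^\pm$ as samples from $D$, so that $\tau[w^\pm]=w^\pm$. Proposition \ref{prop:walk} yields
\[
X+w^-+Z\sim X'+w^++Z.
\]
These samples have the same size, which is at most $m+2B^3r+8B^3r=n$. Add a common sample to both to obtain $Y\sim Y'$ of size exactly $n$. Since the statistic has error $\varepsilon$, we have $|\gamma[Y]-\gamma[Y']|\le2\varepsilon n$.

Both $Y/n$ and $\mu$ dominate $X/n$, which has mass at least $(m-2B)/n\ge1-11B^3r/n$. Hence $\|Y/n-\mu\|_1\le22B^3r/n$, and the same bound holds for $Y'/n-\nu$. Since $|\gamma|\le1$, this proves \eqref{eq:dual}.

\section{Proof of Theorem \ref{thm:iid}}\label{app:iid}

We use a standard fact about power sums.

\begin{lemma}\label{lem:sparse}
On a domain of $N$ points there are $2s$ integer sums, of $O(\log(nN))$ bits each, that distinguish all samples of size at most $n$ having at most $s$ distinct points.
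\end{lemma}
\begin{proof}
Choose a prime $p$ with $\max(n,N)<p\le2\max(n,N)$, and identify the domain with nonzero residues modulo $p$. Sum the residues of $x^j$ for $0\le j<2s$. The difference of two samples with equal sums has at most $2s$ nonzero entries, so it vanishes modulo $p$ by the Vandermonde determinant. Its entries have modulus at most $n<p$, so it is zero.
\end{proof}

Put $p_*=192\kappa B^4/n$. If $4p_*>1$, the first assertion of the theorem holds with $A=\X$, so assume otherwise when proving it. Replacing observations by representatives of their types does not change the class of a sample. We work with the finite set $U_0$ of these representatives, and also write $P_0$ for the induced distribution on it.

\emph{Choosing points that a sample can produce.} Suppose $P_0(U_j)\ge4p_*$, and let $Q_j=P_0(\cdot\mid U_j)$. Call $u\in U_j$ \emph{common} if it is reducible to a block of $4B$ independent draws from $Q_j$ with probability at least $1/2$. By Lemma \ref{lem:exchange} and Markov's inequality, the other points have $Q_j$-mass at most $2B/(4B+1)<1/2$.

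Apply Lemma \ref{lem:exchange} again, now to $Q_j$ conditioned on the common points. This gives a set $S_j$ of at most $2B-1$ common points to which at least half of the common mass is reducible. Let $U_{j+1}$ consist of the points of $U_j$ not reducible to $S_j$. Then
\begin{equation}\label{eq:decay}
P_0(U_{j+1})\le\tfrac34P_0(U_j).
\end{equation}
Stop at the first $\ell$ with $P_0(U_\ell)<4p_*$. Since $4p_*\ge768/n$ and $2^B\ge n+1$, we have $\ell\le\log_{4/3}n\le3B$.

Apply Proposition \ref{prop:walk} to $S=\bigcup_{j<\ell}S_j$, with $Z=Z_B$. Every type outside $U_\ell$ is reducible to $S$. Counted with multiplicity, $Z$ has at most $2(2B-1)+B^2(B+1)\le6B^3$ points in each $S_j$.

\emph{Choosing $A$.} By \eqref{eq:decay},
\[
\sum_{j<\ell}\frac{p_*}{P_0(U_j)}\le\frac14\sum_{i\ge0}\Big(\frac34\Big)^i=1.
\]
Thus $\sum_{j<\ell}p_*Q_j(u)\le P_0(u)$ for each type $u$. Since $P_0$ is non-atomic, there are disjoint sets $A_0,\dots,A_{\ell-1}\subseteq\X$ such that $A_j$ meets each type $u$ in a set of measure $p_*Q_j(u)$. Let $A$ be the union of these sets and of the types in $U_\ell$. Then $P_0(A)\le(\ell+4)p_*$, as required. Define $\tau$ through types outside $A$, and set it to zero on $A$.

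\emph{The sample supplies the padding.} Since $P_i\ge P_0/\kappa$, we can generate the observations by marking each independently with probability $1/\kappa$, drawing the marked ones from $P_0$, and drawing the others from the residual laws. Fix $j<\ell$. The number of marked observations in $A_j$ is binomial with mean $192B^4$. It is less than $96B^4$ with probability at most $e^{-24B^4}$. Given their indices, the types of these observations are independent draws from $Q_j$.

When there are enough of them, form $24B^3$ disjoint blocks of size $4B$. List the points of $Z$ that lie in $S_j$, with multiplicity, and examine the blocks in turn. A block \emph{serves} the first unserved point $z$ if $z$ is reducible to it. Since $z$ is common, this has conditional probability at least $1/2$. By comparison with a binomial variable and Hoeffding's inequality, some point remains unserved with probability at most $e^{-3B^3}$.

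If a block $Y$ serves $z$ through $z+a\sim b$, then $Y\sim z+(Y-b+a)$, and $Y-b+a$ is a sample. Summing over blocks and levels shows that
\begin{equation}\label{eq:divides}
X|_A\sim Z+W\qquad\text{for some sample }W,
\end{equation}
except with probability at most $2\ell e^{-3B^3}\le6Be^{-3B^3}\le e^{-B^3}$.

\emph{Decoding.} From the types in $X|_A$, the decoder selects a sample $W$ satisfying \eqref{eq:divides}. From $\tau[X]$, it determines the class of $X|_{A^c}+Z$ by Proposition \ref{prop:walk}. Since $X\sim(X|_{A^c}+Z)+W$, these determine $\T(X)$. This proves the first assertion.

If also $P_i\le\kappa P_0$, the expected size of $X|_A$ is at most $M:=C\kappa^2B^4\log n$, and we may take $M\ge3B^3$. By the Chernoff bound, that size exceeds $2M$ with probability at most $e^{-M/3}\le e^{-B^3}$. Apply Lemma \ref{lem:sparse} with $s=\lceil2M\rceil$ to the types of the observations in $A$. Both $n$ and the number of types are less than $2^B$, so each sum has $O(B)$ bits.

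\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}

For a set $S$ of at most $L$ points, let $h(S,x)$ be the probability, over $\omega$, that $x$ is not reducible to $S$ under $\T_\omega$. Let $Q$ be any distribution on $\X$. Averaging Lemma \ref{lem:exchange} over $\omega$ shows that some $S$ satisfies $\sum_xQ(x)h(S,x)\le B/(L+1)$. By the minimax theorem for finite games, there is a random set $S$, independent of $\omega$, such that
\[
\Pr\{x\text{ is not reducible to }S\}\le\frac{B}{L+1}\qquad\text{for every }x\in\X.
\]

Given $(\omega,S)$, let $\mathcal R$ and $\tau$ be as in Proposition \ref{prop:walk}. Write $X=X_1+X_2$, where $X_1=X|_{\mathcal R}$. The expected number of distinct points of $X_2$ is at most $Bn/(L+1)$. By Markov's inequality, that number is at most $s:=\lfloor Bn/(\delta(L+1))\rfloor$ with probability at least $1-\delta$.

Store $\tau[X_1]$ and the $2s$ sums of Lemma \ref{lem:sparse} for $X_2$. Extending the transformations by zero makes these sums over $X$. On the event above they determine $X_2$. They also determine $\tau[KX_1]=K\tau[X_1]$, and hence the class of $KX_1+Z_B$. Since $K\ge2+B(B+1)$, the vector $KS-Z_B$ is a known sample. The identity
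\[
K(X+S)=(KX_1+Z_B)+(KS-Z_B)+KX_2
\]
now determines $\T_\omega(K(X+S))$.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We first show that there are few distinct sums, and then construct a statistic that defeats all of them.

\begin{lemma}\label{lem:count}
On a domain of $N\le n^{17}$ points, sums in abelian groups induce at most $\exp(Cn^{18}\log^2n)$ distinct partitions of the samples of size at most $n$.
\end{lemma}
\begin{proof}
Given $\varphi$, let $\Lambda\subseteq\Z^N$ be generated by the differences $X-X'$ of such samples with $\varphi[X]=\varphi[X']$. Two samples lie in the same cell exactly when their difference is in $\Lambda$, so $\Lambda$ determines the partition.

A maximal linearly independent set of these differences generates a subgroup of index at most $(2n)^N$ in $\Lambda$. This follows from Hadamard's inequality, since an integer lattice has covolume at least $1$ in its span. Adding a difference outside the current subgroup at least halves the index. So $\Lambda$ is generated by at most $N\log_2(4n)$ differences, each of which has at most $(N+1)^{2n}$ possible values.
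\end{proof}

\emph{A guessing problem.} Let $m=\lfloor n/R\rfloor\ge20$. The domain is the disjoint union of sets $\Omega_1,\dots,\Omega_R$, each of size $n^{16}$. A \emph{pair} in $\Omega_i$ consists of an $m$-point set $W_i\subseteq\Omega_i$ and a point $y_i\in W_i$. Given one pair in each $\Omega_i$, let $X$ be a uniformly random subset of $\bigcup_iW_i$, so that $|X|\le n$.

Fix a partition as in Lemma \ref{lem:count} with at most $2^{tm/2}$ cells, and a $t$-point set $\omega\subseteq\{1,\dots,R\}$. Let $\Psi$ be the average, over $i\in\omega$, of the least probability of error in guessing $\mathbf 1(y_i\in X)$ from the cell of $X$, with the pairs known. Thus $\Psi$ is a function of the $R$ pairs.

Suppose the pairs are independent and uniform. Given the sets $W_i$, the membership indicators of the $tm$ points of $\bigcup_{i\in\omega}W_i$ are independent fair bits. Their mutual informations with the cell therefore sum to at most $tm/2$ bits. Each $y_i$ is uniform in $W_i$ and conditionally independent of $X$. Hence the average conditional entropy of the bits to be guessed is at least $1/2$. Fano's inequality and concavity of the binary entropy $H$ give $H(\mathbb E\Psi)\ge1/2$, and so
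\begin{equation}\label{eq:fano}
\mathbb E\Psi\ge0.11.
\end{equation}

\emph{Restricting to a short list of pairs.} In each $\Omega_i$, draw $M=n^{20}$ independent uniform pairs $(W_{ij},y_{ij})$. Let $\bar\Psi$ be the average of $\Psi$ over the $M^R$ ways of selecting one pair from each list. Changing one of the $RM$ pairs changes $\bar\Psi$ by at most $1/M$. By \eqref{eq:fano} and the bounded differences inequality,
\[
\Pr\{\bar\Psi<0.1\}\le\exp(-2\cdot10^{-4}M/R)\le\exp(-2\cdot10^{-4}n^{19}).
\]
There are at most $2^n$ choices of $\omega$. By Lemma \ref{lem:count}, with probability tending to $1$,
\begin{equation}\label{eq:hard}
\bar\Psi\ge0.1\quad\text{for every $\omega$ and every sum with at most $2^{tm/2}$ values.}
\end{equation}
Also, the probability that two sets in the same list share three points is at most $RM^2(m^2/n^{16})^3\le1/n$. Fix lists for which \eqref{eq:hard} holds and no two sets share three points.

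\emph{The statistic.} Call a subset of $\Omega_i$ \emph{closed} if it has at most two points, equals some $F_{ij}:=W_{ij}\setminus\{y_{ij}\}$, or equals $\Omega_i$. There are at most $n^{33}$ closed sets, and intersections of closed sets are closed. Let $\mathrm{cl}_i(X)$ be the smallest closed set containing the observations of $X$ in $\Omega_i$. For a uniformly random $t$-point set $\omega$, define
\[
\T_\omega(X):=(\mathrm{cl}_i(X))_{i\in\omega}.
\]
The closure of a union is determined by the closures of its parts, so $\T_\omega$ is SEP. It satisfies (A), and it is deterministic when $t=R$.

\emph{The contradiction.} Suppose recovery as in (B) is possible with $s\le tm/2$. Select pairs uniformly from the lists and generate $X$ as above, independently of $\omega$, $Z$ and all other randomness. For $i\in\omega$, guess that $y_i\in X$ exactly when the recovered closure is $\Omega_i$.

Assume that recovery succeeds, that $Z$ misses $\Omega_i$, and that $X$ has at least three points in the selected set $F_{ij}$. If $y_i\notin X$, the closure is $F_{ij}$. If $y_i\in X$, no proper closed set contains these observations, so the closure is $\Omega_i$. The guess is therefore correct.

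The first assumption fails with probability at most $0.01$. Averaged over $i\in\omega$, the second fails with probability at most $1/20$, because $Z$ is independent of $\omega$. The third fails with probability less than $0.001$, because $m-1\ge19$. The average error is thus less than $0.07$. But \eqref{eq:hard} shows that it is at least $0.1$ for every fixed value of $\omega$, $Z$ and the further randomness. This contradiction gives $s>tm/2\ge tn/(4R)$.

\end{document}
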